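\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\Forall{\quad \hbox{ for all }}
\def\M{\mathcal{M}}
\def\T{\mathcal{T}}
\def\G{\mathcal{G}}
\def\I{\mathcal{I}}
\def\J{\mathcal{J}}
\def\N{\mathcal{N}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\newcommand{\tn}[1]{\lVert\kern-1pt\lvert{#1}\rvert\kern-1pt\rVert}

\begin{document}

\title[Local Compatible Trial Spaces]{Local Compatible Trial Spaces for Real Mixed Problems in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In saddle point least squares discretization, a trial space is adapted to a standard test space. We ask whether this can be done so that the discrete system is square and uniformly stable, and the trial space has a local, uniformly conditioned basis. We prove that it can for every well posed real problem on products of $L^2$ and $H^1$ spaces, with piecewise Lipschitz coefficients, on a Lipschitz polyhedron or a torus of dimension two or three. The test space is the Lagrange space on an arbitrary shape regular mesh after a fixed number of uniform refinements. The roles of the two spaces can be exchanged, and no coercivity or G\aa rding inequality is assumed. The proof uses real $K$-theory and gives no explicit constants. The statement fails on the four dimensional torus, and for complex linear spaces on the two dimensional torus. For periodic, constant coefficient, first order elliptic systems of nonzero degree on quasi-uniform meshes, we quantify the failure by an inequality between the $\inf$-$\sup$ constant, the conditioning of the trial basis, and the number of surplus test functions.
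\end{abstract}
\maketitle

\section{Introduction}

We study the discretization of mixed problems of the following type: Given $f\in V^*$, find $p\in Q$ such that
\begin{equation}\label{cont}
b(v,p)=\langle f,v\rangle \Forall v\in V.
\end{equation}
Here $V$ and $Q$ are Hilbert spaces of functions of $d$ variables, and the problem is assumed to be well posed. In the saddle point least squares (SPLS) method of Bacuta and Qirko \cite{BQ} and Bacuta and Jacavage \cite{BJ}, a standard test space $V_h$ is selected first, and a trial space $\M_h$ is then adapted to it. If the two spaces have equal dimension and satisfy a discrete $\inf$-$\sup$ condition, we call them \emph{compatible}. The saddle point system then reduces to the Petrov--Galerkin problem: Find $p_h\in\M_h$ such that
\begin{equation}\label{disc}
b(v_h,p_h)=\langle f,v_h\rangle \Forall v_h\in V_h.
\end{equation}
Besides good approximation, one would like a pair $(V_h,\M_h)$ to have three properties:
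\begin{enumerate}
\item[(P1)] $\dim \M_h=\dim V_h$;
\item[(P2)] the discrete $\inf$-$\sup$ constant is bounded below independently of $h$;
\item[(P3)] both spaces have locally supported, uniformly conditioned bases.
\end{enumerate}

The general constructions in the literature secure two of the three. The no projection trial space of \cite{BQ,BJ} has (P1) and (P2). For a first order elliptic operator $B$ it is $BV_h$, and the mass matrix of its natural basis has condition number of order $h^{-2}$. Since trial bases are hard to find, the solver of \cite{BJ} is designed to work without one. Optimal test functions \cite{BM,DG} give (P1) and (P2) by the transposed construction. Minimal residual and overtested methods \cite{BP,CDW,MSS,Scha} obtain (P2) with standard bases by giving up (P1). The Galerkin method has (P1) and (P3), but its stability rests on additional structure, such as a G\aa rding inequality, a discrete complex, or a symmetry of the mesh.

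The goals of this paper are to show that all three properties can be achieved for real problems in dimensions two and three, and to show that these restrictions are not an artifact of the proof. Theorem \ref{main} covers every well posed real problem on products of $L^2$ and $H^1$ spaces with piecewise Lipschitz coefficients, on a Lipschitz polyhedron or a torus. It applies to every shape regular mesh, however strongly graded, after a fixed number of uniform refinements. To our knowledge, no existence result of this generality was available. Theorem \ref{obstruction} shows that the same statement is false for a periodic problem in dimension four, and for complex linear spaces in dimension two.

The paper has the following structure. Section 2 fixes the notation and states the existence theorem. In Section 3, we show that the discrete kernel of a stable SPLS pair is almost local. In Section 4, this kernel is given an almost local orthonormal basis, from which the trial space is built. The obstruction is proved in Section 5.

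\section{Compatible Trial Spaces for Mixed Methods}

\subsection{Notation and the continuous problem}\label{notation}
Let $d\ge2$, and let $\Omega$ be a bounded Lipschitz polyhedron in $\R^d$ or the torus $\mathbb T^d=\R^d/\Z^d$. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the $L^2(\Omega)$ inner product and norm. Each of $V$ and $Q$ is a finite product of real spaces $L^2(\Omega)$ and $H^1_\Gamma(\Omega)$. Functions in $H^1_\Gamma(\Omega)$ vanish on $\Gamma$, a possibly empty union of closed facets of $\Omega$ that may depend on the factor.

For $v$ in $V$ or $Q$, let $\hat v$ be the list of its $H^1$ components and put $Dv:=(\nabla\hat v,v)$. The norms on $V$ and $Q$ are $|v|:=\|Dv\|_0$ and $\|q\|:=\|Dq\|_0$. We consider forms
\[
b(v,q)=(Dv,\G\, Dq),
\]
where $\G$ is a bounded real matrix function, and we denote the norm of $b$ by $M$. We make two assumptions.
\begin{enumerate}
\item[(A1)] Problem \eqref{cont} has a unique solution for every $f\in V^*$.
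\item[(A2)] For some $s_0\in(0,1/2)$, multiplication by each entry of $\G$ is bounded on $H^{s_0}(\Omega)$.
\end{enumerate}
Assumption (A2) holds if $\G$ is Lipschitz on each member of a finite partition of $\Omega$ into Lipschitz subdomains. Both assumptions are preserved when $V$ and $Q$ are exchanged and $b$ is transposed.

\subsection{Discrete spaces and local bases}
Fix a polynomial degree $\ell\ge1$ and a shape regularity bound. Let $\mathscr F$ be the set of all conforming simplicial meshes of $\Omega$ that obey this bound and resolve the sets $\Gamma$. The meshes need not be quasi-uniform, and they need not resolve the jumps of $\G$.

For $\T\in\mathscr F$, let $\T=\T_0,\T_1,\T_2,\dots$ be the uniform (Freudenthal) refinements, see \cite{Bey}. They are nested, conforming and uniformly shape regular. The vertices of $\T_j$ are the points whose barycentric coordinates in $\T$ belong to $2^{-j}\Z$, and each barycentric coordinate changes by at most $2^{-j}$ along an edge of $\T_j$. The function $h_j$ equals the diameter $h_T$ on each $T\in\T_j$. The \emph{distance} between two vertices of $\T_j$ is the least number of edges joining them.

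The spaces $V_j\subset V$ and $Q_j\subset Q$ consist of continuous piecewise polynomials of degree $\ell$ on $\T_j$ in the $H^1$ components, and discontinuous ones of degree $\ell-1$ in the $L^2$ components. On both $V$ and $Q$ we use the mesh dependent norm
\[
\tn{v}_j^2:=\|Dv\|_0^2+\|h_j^{-1}\hat v\|_0^2 .
\]
The Euclidean norm of a coefficient vector is denoted by $|\cdot|_2$.

\begin{definition}
A basis $\{\psi_a\}$ of a subspace of $V$ or $Q$ is \emph{local and stable} on $\T_j$, with constant $R$, if the following hold. Each $\psi_a$ is attached to a vertex of $\T_j$, and at most $R$ functions are attached to any vertex. Each $\psi_a$ is supported on elements within distance $R$ of its vertex. For all coefficient vectors $y$,
\[
R^{-1}|y|_2\le \tn{\textstyle\sum_a y_a\psi_a}_j\le R\,|y|_2 .
\]
\end{definition}

The usual bases of $V_j$ and $Q_j$, once normalized, are local and stable. In Sections 2--4, the constants $c,C>0$ depend only on the continuous problem, on $\ell$, and on the shape regularity bound, unless stated otherwise.

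\subsection{The existence theorem}

\begin{theorem}\label{main}
Let $d\in\{2,3\}$ and assume \textup{(A1)} and \textup{(A2)}. There are integers $J_0\ge r\ge1$ and constants $c,R>0$ with the following property. For every $\T\in\mathscr F$ and every $J\ge J_0$, there is a space $\M_J$ such that
\begin{enumerate}
\item[(i)] $Q_{J-r}\subset\M_J\subset Q_{J+r}$ and $\dim\M_J=\dim V_J$;
\item[(ii)] $\displaystyle\sup_{v\in V_J}\frac{b(v,q)}{|v|}\ge c\,\|q\|$ for all $q\in\M_J$;
\item[(iii)] $\M_J$ has a basis that is local and stable on $\T_J$ with constant $R$.
\end{enumerate}
\end{theorem}

The proof is completed in Section \ref{proofmain}.

\begin{cor}\label{corPG}
Under the assumptions of Theorem \ref{main}, the constants can be chosen so that the following hold for all $\T\in\mathscr F$ and $J\ge J_0$.
\begin{enumerate}
\item[(a)] Problem \eqref{disc} for the pair $(V_J,\M_J)$ has a unique solution, and
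\[
\|p-p_h\|\le \frac Mc\inf_{q\in Q_{J-r}}\|p-q\| .
\]
\item[(b)] There is a test space $\mathcal V_J\subset V_{J+r}$ with $\dim\mathcal V_J=\dim Q_J$ that has a local and stable basis with constant $R$. Problem \eqref{disc} for the pair $(\mathcal V_J,Q_J)$ has a unique solution, and
\[
\|p-p_h\|\le \frac Mc\inf_{q\in Q_{J}}\|p-q\| .
\]
\end{enumerate}
\end{cor}
\begin{proof}
Part (a) follows from (i), (ii) and the estimate of Xu and Zikatanov \cite{XZ}. For (b), apply Theorem \ref{main} to the transposed form. The two discrete $\inf$-$\sup$ constants of a square system coincide.
\end{proof}

With $J=J_0$, the system has at most $C\,\#\T$ unknowns and a bounded number of nonzero entries in each row. Its error is bounded by a multiple of the best approximation error on $\T$.

\begin{remark}
For the pair $(V_J,\M_J)$, the solution of the preconditioned SPLS system of \cite{BJ} is $(0,p_h)$, whatever preconditioner is used. Suppose also that $Q$ has only $L^2$ factors. Then the trial mass matrix is sparse and uniformly conditioned. On quasi-uniform meshes, the matrix of \eqref{disc} has condition number $O(h^{-1})$, by (ii), (iii) and $|v|\le\tn{v}_J\le Ch^{-1}|v|$.
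\end{remark}

\begin{remark}
An example is $b(v,q)=(\nabla v,\sigma\nabla q)$ on $H^1_0\times H^1_0$, with a piecewise Lipschitz coefficient $\sigma$ that changes sign. The stability analysis of Galerkin methods for this problem uses conditions on the contrast or on the mesh near the interface \cite{CC}. The multiscale method of \cite{CV} uses local reflection operators and a condition on the contrast. Corollary \ref{corPG}(b) needs only that the continuous problem be well posed. Other examples are well posed first order elliptic systems with componentwise boundary conditions, and complex problems written as real systems.
\end{remark}

\section{Localization of the Discrete Kernel}

The results of this section hold for every $d\ge2$.

\subsection{Regularity and approximation}
For $|t|\le s_0$, define $V^t$ and $Q^t$ by replacing $L^2$ with $H^t$ and $H^1_\Gamma$ with $H^{1+t}_\Gamma$. These are complex interpolation scales, see \cite[Theorem 1.2]{BE} for the factors with boundary conditions. The operator $D$ maps them boundedly into $H^t$, see \cite[Theorem 1.4.4.6]{Gri}. By (A2), interpolation and duality, $q\mapsto b(\cdot,q)$ is bounded from $Q^t$ to $(V^{-t})^*$. By (A1), it is invertible for $t=0$.

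\v Sne\u\i berg's theorem \cite{Sne} states that a bounded operator between two complex interpolation scales which is invertible at an interior parameter is invertible at all nearby parameters. We apply it to the complexified operator and use that $V$ is dense in $V^{-t}$ for $t>0$. This gives an $s\in(0,s_0]$ such that, for $p\in Q$,
\begin{equation}\label{shift}
\|p\|_{Q^s}\le C\sup_{v\in V}\frac{b(v,p)}{\|v\|_{V^{-s}}}
\end{equation}
whenever the right side is finite. We fix $s$ so that the transposed estimate holds as well.

To use \eqref{shift} on graded meshes, we localize it. For an element $T$ and a level $i$, put
\[
[F]_T^2:=\|F\|_{0,T}^2+h_T^{2s}|F|_{H^s(T)}^2,\qquad [F]_i^2:=\sum_{T\in\T_i}[F]_T^2 .
\]
Since $s<1/2$, extension by zero is bounded on $H^s$. Together with scaling and the Sobolev embedding, this shows that $[F]_T$ is uniformly equivalent to $h_T^s\|\chi_TF\|_{H^s(\Omega)}$, where $\chi_T$ is the indicator function of $T$. Hence, by (A2) and scaling,
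\begin{equation}\label{mult}
[\G F]_T\le C[F]_T,\qquad [gF]_T\le C\big\||g|+h_T|\nabla g|\big\|_{L^\infty(T)}[F]_T .
\end{equation}
Also $[F]_T\le C(\|F\|_{0,T}+h_T\|\nabla F\|_{0,T})$. In particular, $[F]_T\le C\|F\|_{0,T}$ for polynomials of degree at most $\ell$.

We need an averaging operator $\J_i$ from $V$ to $V_i$, and likewise from $Q$ to $Q_i$. The $L^2$ components of $\J_iv$ are zero, and its $H^1$ components are piecewise linear on $\T_i$. At a vertex $z\in\Gamma$ the value is zero. At any other vertex $z$ it is the mean of the corresponding component of $v$ over one element containing $z$. If $\Pi_i$ is the $L^2$ projection onto discontinuous piecewise linear functions on $\T_i$, then
\begin{equation}\label{clement}
|\J_iv|\le C\|\Pi_iDv\|_0,\qquad \tn{v-\J_iv}_i\le C|v| .
\end{equation}
Indeed, let $u$ be one $H^1$ component, and let $E$ be the facet of $T$ opposite to the vertex $a$. The divergence theorem gives, for the mean values of $u$,
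\[
\bar u_E-\bar u_T=\frac1{d|T|}\int_T\nabla u\cdot(x-a)\,dx .
\]
The right side depends only on $\Pi_i\nabla u$. The elements around a vertex are connected through facets, and $\bar u_E=0$ if $E\subset\Gamma$. Therefore $\|\J_iu-\bar u_T\|_{0,T}\le Ch_T\|\Pi_i\nabla u\|_{0,\omega_T}$, where $\omega_T$ is the patch of $T$. The inverse and Poincar\'e inequalities now give \eqref{clement}.

\begin{lemma}\label{approx}
Let $i\le j$, and let $p\in Q$ satisfy $b(v,p)=(Dv,F)$ for all $v\in V$. Then
\[
\inf_{q\in Q_j}\|p-q\|\le C\,2^{-s(j-i)}[F]_i .
\]
The same holds for the transposed problem.
\end{lemma}
\begin{proof}
Put $p_1:=p-\J_ip$ and $F_1:=F-\G D\J_ip$, so that $b(v,p_1)=(Dv,F_1)$. For a vertex $z$ of $\T_i$, let $\varphi_z$ be its hat function, with support $\omega_z$ of diameter $h_z$. Define
\[
\eta_z^2:=\sum_{T\subset\omega_z}\big([F_1]_T^2+\|Dp_1\|_{0,T}^2+h_z^{-2}\|\hat p_1\|_{0,T}^2\big),
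\]
where the sum is over elements of $\T_i$. By (A1), \eqref{mult} and \eqref{clement}, we have $\sum_z\eta_z^2\le C[F]_i^2$.

Write $D(\varphi_zv)=\varphi_zDv+\N v$, where $\N v:=(\hat v\otimes\nabla\varphi_z,0)$. Using this identity in both arguments of $b$, we obtain
\[
b(v,\varphi_zp_1)=(Dv,\;\varphi_zF_1+\G\N p_1)+(\N v,\;F_1-\G Dp_1).
\]
The function $\varphi_zF_1+\G\N p_1$ is supported in $\omega_z$, and by \eqref{mult} its $H^s(\Omega)$ norm is at most $Ch_z^{-s}\eta_z$. The second term is at most $Ch_z^{-1}\|\hat v\|_{0,\omega_z}\eta_z$. Since $1-s<d/2$, H\"older's inequality and the Sobolev embedding give $\|\hat v\|_{0,\omega_z}\le Ch_z^{1-s}\|\hat v\|_{H^{1-s}}$. Thus \eqref{shift} yields
\[
\|\varphi_zp_1\|_{Q^s}\le Ch_z^{-s}\eta_z .
\]

Let $q_z\in Q_j$ be the Scott--Zhang interpolant of $\varphi_zp_1$ in the $H^1$ components, and its $L^2$ projection in the others. It is supported on the elements of $\T_j$ that touch $\omega_z$, and these have diameter at most $C2^{-(j-i)}h_z$. The standard estimates in fractional spaces \cite{SZ,Cia} give $\|\varphi_zp_1-q_z\|\le C2^{-s(j-i)}\eta_z$. The supports of these errors have bounded overlap, so $q:=\J_ip+\sum_zq_z$ satisfies the claim.
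\end{proof}

We define the \emph{discrete kernel}
\[
K_{j,r}:=\{v\in V_{j+r}\mid b(v,q)=0 \text{ for all } q\in Q_j\}.
\]
Part (a) of the next result is a graded mesh version of an argument that goes back to Babu\v ska \cite{Bab}.

\begin{cor}\label{stable}
\textup{(a)} There is an $r_0\ge1$ such that, for all $j\ge0$ and $r\ge r_0$,
\begin{equation}\label{over}
\inf_{q\in Q_j}\sup_{v\in V_{j+r}}\frac{b(v,q)}{|v|\,\|q\|}\ge c,\qquad
\inf_{v\in V_j}\sup_{q\in Q_{j+r}}\frac{b(v,q)}{|v|\,\|q\|}\ge c .
\end{equation}
\textup{(b)} For $i\le j$ and $k\in K_{j,r}$,
\begin{equation}\label{osc}
|(Dk,F)|\le C\,2^{-s(j-i)}\,|k|\,[F]_i .
\end{equation}
\end{cor}
\begin{proof}
Given $q\in Q_j$, let $w\in V$ solve $b(w,\cdot)=(Dq,D\,\cdot)$. Then $|w|\le C\|q\|$. By Lemma \ref{approx}, there is a $v\in V_{j+r}$ with $|w-v|\le C2^{-sr}\|q\|$. For large $r$, this gives $b(v,q)\ge\frac12\|q\|^2$ and $|v|\le C\|q\|$. The second inequality in \eqref{over} follows by transposition.

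For (b), take $p$ as in Lemma \ref{approx}. Then $(Dk,F)=b(k,p-q)$ for every $q\in Q_j$.
\end{proof}

\subsection{A commutator estimate}
Let $\I_j$ denote Lagrange interpolation on $\T_j$ in the $H^1$ components, and elementwise $L^2$ projection in the others. Let $P_{j,r}$ be the $L^2$ orthogonal projection onto $DK_{j,r}$.

\begin{lemma}\label{commutator}
Let $r\ge r_0$, $n\ge 1$ and $j\ge 2n$. If $g$ is a real Lipschitz function with $|g|+h_{j-2n}|\nabla g|\le1$, then
\[
\|P_{j,r}\,g-g\,P_{j,r}\|\le C\,2^{-sn}.
\]
\end{lemma}
\begin{proof}
Put $i:=j-n$. Let $l\ge j$ and $v\in V_l$, and define $y:=v-\J_iv$ and $\tilde v:=\I_l(gy)\in V_l$. On $T\in\T_l$, let $g_T$ be a value of $g$. Then $\tilde v-g_Ty=\I_l((g-g_T)y)$ on $T$, and inverse inequalities give
\[
\|D\tilde v-gDy\|_{0,T}\le C\,\frac{h_T}{h_{j-2n}}\big(h_T^{-1}\|\hat y\|_{0,T}+\|Dy\|_{0,T}\big).
\]
We sum over $T$, and use \eqref{clement} and $h_i\le C2^{-n}h_{j-2n}$. This gives
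\begin{equation}\label{split}
gDv=D\tilde v+gD\J_iv+e,\qquad \|e\|_0\le C2^{-n}|v| .
\end{equation}
The same splitting holds for functions in $Q_l$.

Now let $k\in K_{j,r}$ with $|k|=1$. Taking $F=\Pi_iDk$ in \eqref{osc} gives $\|\Pi_iDk\|_0\le C2^{-sn}$. Hence, by \eqref{clement} and \eqref{split} with $l=j+r$,
\begin{equation}\label{ktilde}
\|gDk-D\tilde k\|_0\le C2^{-sn}.
\end{equation}
Let $q\in Q_j$ with $\|q\|=1$. By \eqref{ktilde}, and by \eqref{split} for $q$ with $l=j$,
\begin{align*}
b(\tilde k,q)&=(Dk,\G\, gDq)+O(2^{-sn})\\
&=b(k,\tilde q)+(Dk,\G\, gD\J_iq)+O(2^{-sn}).
\end{align*}
The first term vanishes because $\tilde q\in Q_j$. By \eqref{mult} and \eqref{clement}, $[\G gD\J_iq]_i\le C$, so the second term is $O(2^{-sn})$ by \eqref{osc}.

By \eqref{over}, there is therefore a $u\in V_{j+r}$ with $|u|\le C2^{-sn}$ and $\tilde k-u\in K_{j,r}$. Together with \eqref{ktilde}, this proves $\|(I-P)gP\|\le C2^{-sn}$ for $P=P_{j,r}$. The lemma follows, since $Pg-gP=Pg(I-P)-(I-P)gP$ and the two terms are adjoint to each other.
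\end{proof}

Commutator bounds of this kind are known to imply approximation by local operators in much greater generality \cite{ST}. In our setting the argument is short. Let $\varphi_z$ be the hat functions of $\T_{j-2n}$, and put $\theta_z:=\varphi_z/(\sum_y\varphi_y^2)^{1/2}$. Let $g:=\sum_z\pm\theta_z$, with independent uniformly distributed signs. Then $|g|+h_{j-2n}|\nabla g|\le C$. The mean of $g^2$ is $1$, and the mean of $gPg$ is $\sum_z\theta_zP\theta_z$. Averaging $g(gP-Pg)$, we obtain
\begin{equation}\label{band}
\Big\|P_{j,r}-\sum_z\theta_zP_{j,r}\theta_z\Big\|\le C2^{-sn}\Forall j\ge2n .
\end{equation}

\section{Construction of the Trial Space}

\subsection{Almost banded projections}
In this section, all objects are families indexed by the pairs $(\T,j)$ with $\T\in\mathscr F$ and $j\ge0$. We suppress the index. The phrase ``for large $j$'' refers to a threshold that does not depend on $\T$.

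A \emph{nodal space} is a family of Euclidean spaces $X=\bigoplus_z\R^{n(z)}$. Here $z$ ranges over the vertices of $\T_j$, and the multiplicities $n(z)\ge0$ are uniformly bounded. A uniformly bounded family of operators between nodal spaces is called
\begin{itemize}
\item \emph{banded}, if there is an $R$ such that all entries joining vertices at distance greater than $R$ vanish;
\item \emph{almost banded}, if for every $\varepsilon>0$ there is a banded family that is within $\varepsilon$ of it in norm for large $j$;
\item \emph{null}, if its norm tends to zero as $j\to\infty$, uniformly in $\T$.
\end{itemize}
Sums, products and adjoints of almost banded families are almost banded. By polynomial approximation, so is $A^{-1/2}$ if $A$ is almost banded, symmetric, and $A\ge cI$.

We use the following facts about the $K$-theory of real $C^*$-algebras, see \cite[Chapter 1]{Schr}.
\begin{enumerate}
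\item[(K1)] The functors $KO_n$, $n\in\Z$, are half exact and commute with inductive limits. For a unital algebra, $KO_0$ is the Grothendieck group of the Murray--von Neumann classes of projections in its matrix algebras.
\item[(K2)] $KO_0(\R)=\Z$, and $KO_{-1}(\R)=KO_{-2}(\R)=KO_{-3}(\R)=0$.
\item[(K3)] For an action of $\Z$ on a real $C^*$-algebra $\mathfrak C$, the sequence
\[
KO_n(\mathfrak C)\to KO_n(\mathfrak C\rtimes\Z)\to KO_{n-1}(\mathfrak C)
\]
is exact, where the first map is induced by inclusion. This is part of the real form of the Pimsner--Voiculescu sequence \cite{PV}.
\end{enumerate}

\begin{prop}\label{Kprop}
Let $d\le3$, and let $P$ be an almost banded family of orthogonal projections on a nodal space $X$. There is an $n_0$ with the following property. For every nodal space $Y$ whose multiplicities are all at least $n_0$, there are a nodal space $Z$ and an almost banded family $U:Z\to X\oplus Y$ which, for large $j$, is an isometry onto $PX\oplus Y$.
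\end{prop}
\begin{proof}
Let $\mathfrak A$ be the algebra of almost banded families on the nodal space with all multiplicities equal to one, modulo null families. It is a unital real $C^*$-algebra with the norm $\limsup_j\sup_\T\|\cdot\|$. We call a diagonal family with entries $0$ and $1$ an \emph{indicator}. Steps 1--3 show that $KO_0(\mathfrak A)$ is generated by the classes of indicators.

\smallskip
\textbf{Step 1: Filtration by skeleta.}
Let $S_k$ be the set of vertices of $\T_j$ that lie on the $k$-dimensional skeleton of $\T$, with $S_{-1}=\emptyset$. Let $\mathfrak B_k$ be the corner of $\mathfrak A$ defined by the indicator of $S_k$. Thus $\mathfrak B_d=\mathfrak A$ and $\mathfrak B_{-1}=0$. Let $\chi_R$ be the indicator of the points of $S_k$ within distance $R$ of $S_{k-1}$. The closure $\mathfrak J_k$ of $\bigcup_R\chi_R\mathfrak B_k\chi_R$ is an ideal of $\mathfrak B_k$, because a banded operator enlarges supports by a bounded distance. Let $\mathfrak D_k$ be the image of the diagonal families in $\mathfrak B_k/\mathfrak J_k$. We claim that
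\begin{equation}\label{crossed}
\mathfrak B_k/\mathfrak J_k\cong\mathfrak D_k\rtimes\Z^k .
\end{equation}

In each $k$-simplex of $\T$, we use $k$ of the barycentric coordinates, multiplied by $2^j$, to identify the points of $S_k$ with a subset of $\Z^k$. For $\nu\in\Z^k$, let $u_\nu$ translate a point by $\nu$ if both the point and its translate lie in the relative interior of the simplex. Let $u_\nu$ vanish on all other points. These families are banded. Modulo $\mathfrak J_k$, they form an orthogonal representation of $\Z^k$ that normalizes $\mathfrak D_k$.

Let $z\in S_k$ lie in the $k$-simplex $\sigma$, and let $z'\in S_k$ be within distance $R$ of $z$. If one of the $k+1$ barycentric coordinates of $z$ in $\sigma$ is at most $R2^{-j}$, then $z$ is within distance $CR$ of $S_{k-1}$. Otherwise, the same $k+1$ coordinates are positive at $z'$. In that case $z'$ lies in the relative interior of $\sigma$ and differs from $z$ by a vector $\nu$ with $|\nu|_\infty\le R$. Hence every banded element of $\mathfrak B_k$ equals, modulo $\mathfrak J_k$, a finite sum $\sum_\nu a_\nu u_\nu$ with diagonal $a_\nu$. We obtain a surjective homomorphism $\pi$ from $\mathfrak D_k\rtimes\Z^k$ onto $\mathfrak B_k/\mathfrak J_k$.

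Taking the diagonal of a matrix is a contraction that preserves $\mathfrak J_k$ and annihilates $a_\nu u_\nu$ for $\nu\neq0$. So the diagonal of $\pi(x)$ is $\mathbb E(x)$, where $\mathbb E$ is the canonical conditional expectation of the crossed product. This expectation is faithful, since $\Z^k$ is amenable. If $\pi(x)=0$, then $\mathbb E(x^*x)=0$, and so $x=0$. This proves \eqref{crossed}.

\smallskip
\textbf{Step 2: The quotients.}
The algebra $\mathfrak D_k$ is an inductive limit of algebras $\R^n$ spanned by images of indicators. By (K1) and (K2), these images generate $KO_0(\mathfrak D_k)$, and $KO_{-q}(\mathfrak D_k)=0$ for $q=1,2,3$.

For $l\le k$, let $\mathfrak C_l:=\mathfrak D_k\rtimes\Z^l$, so that $\mathfrak C_{l+1}=\mathfrak C_l\rtimes\Z$. Induction on $l$ using (K3) gives
\[
KO_{-q}(\mathfrak C_l)=0\qquad\text{for } 1\le q\le3-l .
\]
Since $k\le3$, we have $KO_{-1}(\mathfrak C_l)=0$ for all $l<k$. By (K3) again, each map $KO_0(\mathfrak C_l)\to KO_0(\mathfrak C_{l+1})$ is onto. Thus $KO_0(\mathfrak B_k/\mathfrak J_k)$ is generated by images of indicators.

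\smallskip
\textbf{Step 3: Induction over the skeleta.}
By Step 2 and half exactness, an element of $KO_0(\mathfrak B_k)$ is an integer combination of indicators plus an element that comes from $KO_0(\mathfrak J_k)$. By (K1), the latter is a difference of classes of projections over some $\chi_R\mathfrak B_k\chi_R$.

Move every coordinate in the range of $\chi_R$ to a separate new coordinate at a nearest point of $S_{k-1}$. The valence of $\T_j$ is bounded, so this is a banded isometry into a nodal space supported on $S_{k-1}$. Therefore the projections above are equivalent, over $\mathfrak A$, to projections over $\mathfrak B_{k-1}$. Descending from $k=d$ to $k=0$, we conclude that indicators generate $KO_0(\mathfrak A)$.

\smallskip
\textbf{Step 4: The isometry.}
Padding $X$ with zeros, we regard $P$ as a projection in a matrix algebra over $\mathfrak A$. By Step 3, $[P]=[e]-[e']$, where $e$ and $e'$ are direct sums of indicators. Add the complement of $e'$ to both sides and use (K1). We find an $n_0$ such that $P\oplus 1_{n_0}$ is Murray--von Neumann equivalent to a direct sum of indicators. The range of that direct sum is a nodal space $Z_0$.

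Lift the equivalence to an almost banded family $U_0$ on $Z_0$, and multiply it on the left by $P\oplus1_{n_0}$. Then $U_0^*U_0-I$ and $U_0U_0^*-P\oplus1_{n_0}$ are null. For large $j$, the operator $U_0(U_0^*U_0)^{-1/2}$ is therefore an isometry onto the range of $P\oplus1_{n_0}$, and it differs from $U_0$ by a null family. Finally, identify the range of $1_{n_0}$ with part of $Y$. Add the remaining coordinates of $Y$ to $Z_0$, and extend the isometry by the identity.
\end{proof}

\begin{remark}
Proposition \ref{Kprop} is modeled on the theory of localized Wannier functions. For periodic time reversal symmetric projections in dimension at most three, the absence of an obstruction was proved by Panati \cite{Pan}. The description of uniform Roe algebras as crossed products, and the use of real $K$-theory of Roe algebras for nonperiodic systems, can be found in \cite{Kub,EM}. The connection of such classes with localized bases is studied in \cite{LT}. The filtration by skeleta is what allows us to treat all graded meshes with the same constants.
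\end{remark}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}
We first record the properties of hierarchical complements. For $i<l$, let $W_{i,l}:=\{v\in V_l\mid \I_iv=0\}$, so that $V_l=V_i\oplus W_{i,l}$. The Lagrange nodes of $\T_i$ are among those of $\T_l$. Hence $W_{i,l}$ has a local and stable basis. It consists of the normalized nodal functions of the remaining nodes in the $H^1$ components, and of functions that are orthonormal on each element of $\T_i$ in the $L^2$ components. By scaling, with constants depending on $l-i$,
\begin{equation}\label{hier}
\tn{v-\I_iv}_l\le C|v|\Forall v\in V_l .
\end{equation}
Moreover, each coefficient of $v-\I_iv$ is a uniformly bounded linear functional of $Dv|_T$ for a single $T\in\T_i$. The same statements hold for the spaces $Q_l$.

\smallskip
\textbf{Step 1: An almost local orthonormal basis of the kernel.}
For $r\ge r_0$, let $X_r$ be the space of discontinuous piecewise polynomials of degree $\ell$ on $\T_{j+r}$, with as many components as $Dv$. We choose an $L^2$ orthonormal basis on each element, and attach it to a vertex of the element of $\T_j$ that contains it. This makes $X_r$ a nodal space containing $DV_{j+r}$. Compressing \eqref{band} to $X_r$ shows that $P_{j,r}$ is almost banded.

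Let $n_0$ be the number given by Proposition \ref{Kprop} for $P:=P_{j,r_0}$ on $X_{r_0}$. We now fix $r>r_0$ so large that every element of $\T_j$ contains the supports of at least $(d+1)n_0$ basis functions of $W:=W_{j+r_0,j+r}$. From here on, constants may depend on this $r$, which is independent of $\T$ and $j$.

Attach each basis function of $W$ to a vertex of an element of $\T_j$ that meets its support, in such a way that every vertex receives at least $n_0$ of them. The coefficient space of $W$ is then a nodal space $Y$ to which Proposition \ref{Kprop} applies. We obtain $Z$ and $U$.

Put $K:=K_{j,r}$. There is a banded family $\Lambda:X_r\to Y$ such that, for $v\in V_{j+r}$, the vector $\Lambda Dv$ lists the coefficients of $v-\I_{j+r_0}v$. The family $\Theta:=\Lambda P_{j,r}$ is almost banded, and its kernel in $DK$ is $DK_{j,r_0}$.

Given $y\in Y$, let $w\in W$ have coefficients $y$. By \eqref{over}, there is a $u\in V_{j+r_0}$ with $w-u\in K$ and $|u|\le C|w|$. Then $\Theta D(w-u)=y$ and $|w-u|\le C|y|_2$. Consequently $\Theta\Theta^*\ge cI$. It follows that $\Theta^*(\Theta\Theta^*)^{-1/2}$ is an almost banded isometry from $Y$ onto the orthogonal complement of $DK_{j,r_0}$ in $DK$.

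The inclusion $X_{r_0}\subset X_r$ is a banded isometry. We compose $U$ with the map $(x,y)\mapsto x+\Theta^*(\Theta\Theta^*)^{-1/2}y$. The result is an almost banded family $U_1:Z\to X_r$ which, for large $j$, is an isometry onto $DK$. For $\zeta\in Z$, define $k_\zeta\in K$ by $Dk_\zeta=U_1\zeta$. Then
\begin{equation}\label{kz}
|k_\zeta|=|\zeta|_2,\qquad \dim Z=\dim K=\dim V_{j+r}-\dim Q_j ,
\end{equation}
where the last equality follows from \eqref{over}.

\smallskip
\textbf{Step 2: Local trial functions that detect the kernel.}
Let $Y'$ be the coefficient space of the hierarchical complement of $Q_j$ in $Q_{j+r+r_0}$. We regard it as a nodal space, and we write $\Sigma y$ for the function with coefficients $y$. Define $L:Z\to Y'$ by
\[
(L\zeta)\cdot y:=b(k_\zeta,\Sigma y)=(U_1\zeta,\G D\Sigma y).
\]
The map sending $y$ to the $L^2$ projection of $\G D\Sigma y$ onto $X_r$ is banded. Hence $L$ is almost banded.

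By \eqref{over}, there is a $q\in Q_{j+r+r_0}$ with $\|q\|=1$ and $b(k_\zeta,q)\ge c|\zeta|_2$. Since $k_\zeta\in K$, we may replace $q$ by $q-\I_jq$. By \eqref{hier}, this function equals $\Sigma y$ with $|y|_2\le C$. Therefore $|L\zeta|_2\ge c_1|\zeta|_2$ for some constant $c_1>0$.

Choose a banded family $L_0$ with $\|L-L_0\|\le c_1/2$ for large $j$, and put $\Psi:=\Sigma L_0$. Then
\begin{equation}\label{detect}
b(k_\zeta,\Psi\zeta)=(L\zeta)\cdot(L_0\zeta)\ge\tfrac12|L\zeta|_2^2\ge\tfrac12c_1^2|\zeta|_2^2,
\qquad \tn{\Psi\zeta}_j\le C|\zeta|_2 .
\end{equation}

\smallskip
\textbf{Step 3: The trial space.}
For large $j$, set $J:=j+r$ and
\[
\M_J:=Q_j+\Psi Z .
\]
Let $p=q+\Psi\zeta$ with $q\in Q_j$, and put $\beta:=\sup_{v\in V_J}b(v,p)/|v|$. Since $b(k_\zeta,q)=0$, testing with $k_\zeta$ and using \eqref{kz} and \eqref{detect} gives
\begin{equation}\label{zeta}
|\zeta|_2\le C\beta\le C\|p\| .
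\end{equation}
By \eqref{over}, we also have $c\|q\|\le\beta+M\|\Psi\zeta\|\le C\beta$. Hence $\|p\|\le C\beta$, which is (ii).

Estimate \eqref{zeta} shows that the sum is direct and that $\Psi$ is injective. By \eqref{kz}, $\dim\M_J=\dim V_J$. As $Q_{J-r}\subset\M_J\subset Q_{J+r_0}$ and $r_0<r$, we obtain (i).

As a basis of $\M_J$, we take the normalized standard basis of $Q_j$ together with the images under $\Psi$ of the coordinate vectors of $Z$. These functions are local because $L_0$ is banded, and a bounded number of them is attached to each vertex. By \eqref{zeta} and \eqref{detect},
\[
|\zeta|_2\le C\tn{p}_j,\qquad \tn{q}_j\le\tn{p}_j+C|\zeta|_2,\qquad \tn{p}_j\le\tn{q}_j+C|\zeta|_2 .
\]
Thus the basis is stable on $\T_j$. Since $J-j=r$ is fixed, it is local and stable on $\T_J$, which is (iii). \qed

\section{An Obstruction to Local Compatible Trial Spaces}

The dimension entered the proof above only through (K2), and $KO_{-4}(\R)=\Z$. We now show that this group reflects an actual obstruction.

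In this section, the spaces are complex and $d$ is even. Let $V=H^1(\mathbb T^d)^n$, $Q=L^2(\mathbb T^d)^n$ and $b(v,q)=(Bv,q)$, where
\[
B=\sum_{i=1}^dA_i\partial_i+A_0
\]
has constant coefficients and is invertible from $V$ to $Q$. Such an operator is elliptic. Its \emph{degree} $\deg B$ is the class of the map $\xi\mapsto\sum_i\xi_iA_i$ in the stable homotopy group $\pi_{d-1}(GL_\infty(\mathbb C))\cong\Z$.

Let $V_h$ be the Lagrange space of degree $\ell$ on a shape regular, quasi-uniform mesh of size $h$. Let $\M_h\subset Q$ be any complex subspace that satisfies
\begin{equation}\label{Happrox}
\inf_{q_h\in\M_h}\|q-q_h\|_0\le C_0h\|q\|_{H^1}\Forall q\in H^1(\mathbb T^d)^n .
\end{equation}
We assume that $\M_h$ has a basis $\{\psi_a\}$ with $\|\psi_a\|_0\le1$. The supports have diameter at most $C_0h$, and each point lies in at most $C_0$ of them. Let $\kappa_h\ge1$ be a number such that
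\[
|y|_2^2\le\kappa_h\Big\|\sum_ay_a\psi_a\Big\|_0^2\Forall y .
\]
Let $m_h$ be the discrete $\inf$-$\sup$ constant of the pair, and let $\delta_h:=\dim V_h-\dim\M_h$, which we assume to be nonnegative.

\begin{theorem}\label{obstruction}
If $\deg B\ne0$, then
\begin{equation}\label{trade}
m_h\le C\,h\,\kappa_h^{1/2}\,(1+\delta_h)^{1/d},
\end{equation}
where $C$ depends only on $B$, $C_0$, $\ell$, and the shape regularity and quasi-uniformity constants.
\end{theorem}
\begin{proof}
We may assume that $m_h>0$. Put $\lambda:=\varepsilon m_h/h$, where the small number $\varepsilon\in(0,1)$ is chosen below. The constants in this proof do not depend on $\varepsilon$. Note that $\lambda h\le\varepsilon M$.

\smallskip
\textbf{Step 1: A coupled operator that is bounded below.}
Let $\Pi$ be the $L^2$ projection onto $V_h$. It satisfies $\|w-\Pi w\|_0+h|\Pi w|\le Ch|w|$. Define $G:\M_h\to V_h$ by $(Gq,v)=(q,Bv)$ for all $v\in V_h$, and let
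\[
S:\M_h\times V\to V_h\times Q,\qquad S(q,w):=(Gq-\lambda\Pi w,\ \lambda q+Bw).
\]
We give $V_h\times Q$ the $L^2$ norm. Expanding the squares gives
\begin{align*}
\|S(q,w)\|^2={}&\|Gq\|_0^2+\lambda^2\|\Pi w\|_0^2+\lambda^2\|q\|_0^2+\|Bw\|_0^2\\
&+2\lambda\operatorname{Re}\,(q,B(w-\Pi w)).
\end{align*}
Let $\tilde q\in H^1$ solve $B^*\tilde q=Gq$, where $B^*$ is the formal adjoint. Then $b(v,\tilde q-q)=0$ for all $v\in V_h$. The discrete $\inf$-$\sup$ condition and \eqref{Happrox} imply $\|\tilde q-q\|_0\le C(h/m_h)\|Gq\|_0$. Moreover, $(\tilde q,B(w-\Pi w))=(Gq,w-\Pi w)=0$.

The last term of the expansion is therefore bounded by $C\varepsilon\|Gq\|_0\|Bw\|_0$. Also $\lambda\|w-\Pi w\|_0\le C\varepsilon|w|$. For small $\varepsilon$, we conclude that
\begin{equation}\label{gap}
\|S(q,w)\|\ge c\,\big(\|Gq\|_0+\lambda\|q\|_0+|w|+\lambda\|w\|_0\big).
\end{equation}

\smallskip
\textbf{Step 2: Twisting.}
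Fix a smooth function $E_1$ on $\mathbb T^d$ whose values are orthogonal projections of $\mathbb C^N$, and whose Chern character has integral one. It is obtained by pulling back the Bott bundle of $S^d$. For an integer $k\ge1$, put $E(x):=E_1(kx)$, so that $|\nabla E|\le Ck$.

We let all operators act on $N$ copies of their spaces. The Atiyah--Singer index theorem \cite{AS} gives, for the compressions of $B$ to the ranges of $E$ and $I-E$,
\begin{equation}\label{index}
\operatorname{ind}(EBE)=-\operatorname{ind}\big((I-E)B(I-E)\big)=\pm k^d\deg B .
\end{equation}

Choose a point $x_a$ in the support of each $\psi_a$. Define an idempotent $E_h$ on $\M_h^N$ by replacing the coefficient $y_a\in\mathbb C^N$ of $\psi_a$ with $E(x_a)y_a$. Define $E_h$ on $V_h^N$ in the same way, using the nodal basis. By locality of the bases, for $q\in\M_h^N$ and $v\in V_h^N$,
\begin{gather*}
\|(E_h-E)q\|_0\le Chk\kappa_h^{1/2}\|q\|_0,\\
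\|(E_h-E)v\|_0\le Chk\|v\|_0,\qquad \|BE_hv-EBv\|_0\le Ck\|v\|_0 .
\end{gather*}
We use these bounds and $\|Bv\|_0\le Ch^{-1}\|v\|_0$ to pass along the chain
\[
(E_hq,Bv),\quad (q,EBv),\quad (q,BE_hv)=(Gq,E_hv),\quad (E_hGq,v).
\]
The result is
\[
\|(GE_h-E_hG)q\|_0\le Ck\kappa_h^{1/2}\|q\|_0+Chk\|Gq\|_0 .
\]
Next, $\Pi E-E_h\Pi=(\Pi-I)E+E(I-\Pi)+(E-E_h)\Pi$. Hence, for $w\in V^N$,
\[
\|(\Pi E-E_h\Pi)w\|_0\le Ch\big(|w|+k\|w\|_0\big),\qquad \|(BE-EB)w\|_0\le Ck\|w\|_0 .
\]

Let $\mathcal E:=E_h\oplus E$, on both the domain and the target of $S$. Suppose that
\begin{equation}\label{small}
k\kappa_h^{1/2}\le\varepsilon\lambda .
\end{equation}
Then the estimates above and \eqref{gap} give $\|(S\mathcal E-\mathcal ES)u\|\le C\varepsilon\|Su\|$ for all $u$. We now fix $\varepsilon$ so that $C\varepsilon\le1/2$.

\smallskip
\textbf{Step 3: Counting.}
If $u=\mathcal Eu$, then $\|\mathcal ESu\|\ge\frac12\|Su\|$. Thus the compression of $S$ to the ranges of $\mathcal E$ is injective, and its index is at most zero. This compression is a finite rank perturbation of $0\oplus EBE$. Its index is therefore
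\[
\operatorname{ind}(EBE)-(\operatorname{rank}E)\,\delta_h .
\]
The same argument applies to $I-\mathcal E$. By \eqref{index}, we obtain $k^d|\deg B|\le N\delta_h$.

Consequently, \eqref{small} must fail for the least integer $k$ with $k^d>N\delta_h$. For this $k$, we have $\varepsilon^2m_h/h<k\kappa_h^{1/2}$ and $k\le C(1+\delta_h)^{1/d}$, which proves \eqref{trade}.
\end{proof}

\begin{cor}
The conclusion of Theorem \ref{main} fails for a real problem on $\mathbb T^4$ that satisfies \textup{(A1)} and \textup{(A2)}. It also fails for a complex problem on $\mathbb T^2$ if $\M_J$ is required to be complex linear with a local and stable complex basis.
\end{cor}
\begin{proof}
On $\mathbb T^2$, take $B=\partial_1+i\partial_2+1$, which has degree $\pm1$. On $\mathbb T^4$, take $B=\partial_1+\mathbf i\partial_2+\mathbf j\partial_3+\mathbf k\partial_4+1$, acting on quaternion valued functions by left multiplication. This is a real $4\times4$ system. On the unit sphere, its complexified principal symbol consists of two copies of the identification $S^3=SU(2)$, so its degree is $\pm2$.

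In both cases, the principal part acts on the Fourier mode $\xi\in\Z^d$ as $2\pi|\xi|$ times a unitary matrix. Hence $B$ is invertible. Spaces as in Theorem \ref{main}, complexified in the real case, would satisfy \eqref{Happrox} with $\delta_h=0$, $\kappa_h\le C$ and $m_h\ge c$ as $J\to\infty$. This contradicts \eqref{trade}.
\end{proof}

\begin{remark}
The exponents of $\kappa_h$ and $1+\delta_h$ in \eqref{trade} cannot be lowered. The no projection space $BV_h$, with the normalized images of the nodal functions as its basis, satisfies \eqref{Happrox} and has $m_h\ge c$, $\delta_h=0$ and $\kappa_h\le Ch^{-2}$. The pairs $(V_{j+r_0},Q_j)$ of Corollary \ref{stable} have $m_h\ge c$, $\kappa_h\le C$ and $\delta_h\le Ch^{-d}$. Thus, when $\deg B\neq0$, the $h^{-2}$ conditioning of the no projection space is the best that any stable compatible space satisfying the hypotheses of Theorem \ref{obstruction} can achieve. Likewise, a stable method with $\kappa_h\le C$ needs at least $ch^{-d}$ surplus test functions for small $h$.
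\end{remark}

\begin{remark}
Theorem \ref{obstruction} is a quantitative finite element counterpart of the fermion doubling theorem of Nielsen and Ninomiya \cite{NN}, which concerns translation invariant lattice operators. Twisting with a bundle of large Chern number to obtain a spectral bound is the method of Vafa and Witten \cite{VW}.
\end{remark}

\section{Conclusion}
We considered well posed real problems on products of $L^2$ and $H^1$ spaces in dimensions two and three, with coefficients satisfying (A2). After a fixed number of refinements of any shape regular mesh, the Lagrange test space has a uniformly stable compatible trial space with a local and stable basis. In the same way, the Lagrange trial space has a local test space. The construction starts from an overdetermined SPLS pair and adds one local trial function for each dimension of the discrete kernel. For the periodic examples of Section 5, no such completion exists, and \eqref{trade} gives the price in conditioning or in surplus test functions.

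Theorem \ref{main} is an existence result. The proof does not estimate $J_0$, $r$, $c$ or $R$, and it does not give an efficient algorithm for computing the basis. We also do not treat $H(\operatorname{div})$ or $H(\operatorname{curl})$ factors, operators with a nontrivial kernel, or uniformity in singular perturbation parameters. A constructive version of Proposition \ref{Kprop} would be the first step toward a practical method.

\end{document}
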